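# The Complexity of Evacuation with Spillback — Earliest Arrival Patterns for Kinematic Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

The earliest arrival pattern of a network records, for each deadline, how many evacuees can reach safety. For constant transit times, Baumann and Skutella showed how to compute it without time expansion. We determine its complexity in the kinematic wave model of traffic, where speed depends on density, roads have finite space, and queues spill back. We assume a single sink, centrally controlled junctions without storage, concave piecewise linear fundamental diagrams, and piecewise constant initial densities.

The critical density turns out to be a sharp threshold. If no road starts above it, each value of the pattern can be computed in strongly polynomial time, and the entire pattern in time polynomial in the input size plus its number of breakpoints. If just two roads start above it, by an arbitrarily small fixed fraction, computing one value exactly is PSPACE-hard. This holds for acyclic networks whose roads differ only in length and width, with numbers given in binary. We also prove that polynomial space suffices however congested the initial state is.

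## 1. Introduction

An order to evacuate rarely finds the roads empty. Vehicles are already under way, they slow down as traffic thickens, and a queue that fills one road blocks the roads behind it. A planner would like to know how many people can nevertheless be brought to safety by a given deadline. The theory of flows over time answers this question efficiently when these effects are ignored. We ask how much of that efficiency survives when they are present.

**Flows over time.** In the model of Ford and Fulkerson [10], each arc has a capacity and a constant transit time. Gale [11] proved that one flow from a source to a sink can be maximal for all deadlines at once. Such a flow is called an *earliest arrival flow*. Hoppe and Tardos [15] solved the transshipment problem with many terminals in strongly polynomial time. Building on their work, Baumann and Skutella [2] treated evacuation from many sources to one sink. They first compute the *earliest arrival pattern*, which maps each deadline to the maximum amount that can arrive by then, and afterwards a flow attaining it. Schlöter and Skutella [26] gave a polynomial-space algorithm. It is NP-hard to determine the average arrival time of an earliest arrival flow [8], and to decide whether one exists when there are several sinks [25].

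Transit times that depend on the inflow or load of an arc have also been studied [16, 17]. In these models quickest flows are NP-hard to find and earliest arrival flows can fail to exist [1].

**Kinematic waves.** The standard macroscopic model of traffic is due to Lighthill and Whitham [18] and Richards [23]. The density $\rho$ on a road obeys the conservation law $\partial_\theta\rho+\partial_xQ(\rho)=0$, where the concave *fundamental diagram* $Q$ gives the flow rate at each density. Beyond the *critical density* the flow rate decreases, and disturbances travel upstream.

Optimal routing in this model is usually discretized, by cells [6] or time steps, and solved as a linear or convex program [31, 5, 19]. Numerical studies of evacuation include [3, 20]. Shen and Zhang [27] observed, with proofs for three small networks, that spillback does not affect the optimum when there is one destination. The work closest to ours is by Zheng, Chiu, and Mirchandani [30]. For the cell transmission model with triangular or trapezoidal diagrams, they show that a classical earliest arrival flow solves the single-destination assignment problem. These results suggest that an optimal plan can always disregard spillback.

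**Our contribution.** We show that this depends on the initial state. Throughout, there is one sink, diagrams are concave and piecewise linear, and initial densities are piecewise constant. The planner controls departures, routes, and the flow through junctions. Junctions have no storage unless stated otherwise.

- *If no initial density exceeds the critical one, the problem is tractable* (Theorem 3.4). The pattern equals that of a classical instance of polynomial size. Each value can thus be computed in strongly polynomial time, and the whole pattern by the algorithm of [2].
- *Slightly above the critical density, computing one value is PSPACE-hard* (Theorem 4.1). Two congested roads suffice. The network can be acyclic, with one triangular diagram for all roads up to scaling of length and width.
- *Each value can always be computed in polynomial space* (Theorem 5.2). In particular, it is PSPACE-complete to decide whether additional supply at a given node increases the amount that can be evacuated by a given deadline.

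The hardness is caused by spillback. If junctions have unlimited storage, then an earliest arrival flow can be computed for every initial state, in time polynomial in the input size plus the number of breakpoints (Theorem 3.5). The same is true without storage if the roads start empty. For nonempty uncongested roads without storage we obtain only the pattern, and we leave the efficient construction of flows open. Our lower bound concerns exact values and uses numbers written in binary.

Orlin [22] proved PSPACE-hardness for periodic versions of NP-hard problems. Our problem, in contrast, is a convex single-commodity flow problem whose network never changes over time. The reduction makes the backward waves from two congested roads generate exponentially many time windows, on which the rest of the network evaluates a quantified Boolean formula. From Goldschlager, Shaw, and Staples [12] we borrow the idea of separating the gates of a circuit by geometrically decreasing capacities.

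**Outline.** Section 2 defines the model and provides a duality lemma. Section 3 treats uncongested initial states. The lower bound is proved in Section 4 and the matching upper bound in Section 5.

## 2. Preliminaries

Let $N=(V,A)$ be a directed network with a sink $t$ that has no outgoing arcs. Every node $w\ne t$ has a supply $\mu(w)\ge0$. All data are rational, and $a_+:=\max\{a,0\}$.

Each arc $e=(v,w)$ is a *road* with positions normalized to $x\in[0,1]$. We omit the index $e$ when discussing one road. Its diagram $Q:[0,J]\to\mathbb R_{\ge0}$ is concave and piecewise linear with $Q(0)=Q(J)=0$. Its *capacity* is $u:=\max Q>0$, and its *critical density* $\rho^c$ is the largest maximizer of $Q$. The initial density $\rho^0:[0,1]\to[0,J]$ is piecewise constant, with total load $m:=\int_0^1\rho^0$. The road is *uncongested* if $\rho^0\le\rho^c$ everywhere. Set
$$D:=\{(\rho,q)\mid 0\le\rho\le J,\ 0\le q\le Q(\rho)\},\qquad h(x,\theta):=\max_{(\rho,q)\in D}(q\theta-\rho x).$$
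The function $h$ is nonnegative, positively homogeneous, and subadditive. It is nondecreasing in $\theta$ and independent of $\theta$ for $\theta\le0$. Moreover, $h(0,\theta)=u\theta_+$.

We use the description of kinematic waves by cumulative counts [21, 7, 4]. Traffic up to a time horizon $T$ is a function $M$ on $[0,1]\times[0,T]$, with flow rate $\partial_\theta M$ and density $-\partial_xM$. Let $I(\theta)$ and $O(\theta)$ be the amounts that have entered and left the road by time $\theta$. On the bottom and the two sides of the rectangle,
$$M(x,0)=-\int_0^x\rho^0,\qquad M(0,\theta)=I(\theta),\qquad M(1,\theta)=O(\theta)-m .$$
A Lipschitz function $M$ has its density and flow rate in $D$ almost everywhere if and only if
$$M(z)-M(y)\le h(z-y)\tag{1}$$
for all points $y,z$.

If $M$ is given only on a set $Y$, its *extension* is
$$\bar M(z):=\inf_{y\in Y}\{M(y)+h(z-y)\}.$$
By subadditivity, $\bar M$ satisfies (1). For $z\in Y$ we have $\bar M(z)\le M(z)$, with equality exactly when (1) holds for all $y\in Y$. If $Y$ consists of the bottom and the sides, the extension is the Lax–Hopf formula for the kinematic wave with these boundary data.

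Accordingly, we call $(I,O)$ *admissible* if (1) holds on the bottom and the sides. The inequalities with $z$ on the bottom follow from $I,O\ge0$ and $0\le\rho^0\le J$. Admissibility therefore means that, for all $a,b\in[0,T]$,
$$I,O\text{ are nondecreasing, }u\text{-Lipschitz, and zero at time }0,\tag{2}$$
$$O(b)-I(a)\le h(1,b-a)+m,\qquad I(a)-O(b)\le h(-1,a-b)-m,\tag{3}$$
$$O(b)\le G(b),\qquad I(a)\le H(a),\tag{4}$$
where
$$G(b):=\min_{x\in[0,1]}\Big\{h(1-x,b)+\int_x^1\rho^0\Big\},\qquad H(a):=\min_{x\in[0,1]}\Big\{h(-x,a)-\int_0^x\rho^0\Big\}.$$

A *flow* consists of an admissible pair for every road such that, at each node $w\neq t$, the *release*
$$R_w:=\sum_{e\text{ leaves }w}I_e-\sum_{e\text{ enters }w}O_e$$
is nondecreasing and at most $\mu(w)$. Its *value* is $\sum_{e\text{ enters }t}O_e(T)$. The *earliest arrival pattern* $p$ maps $T$ to the maximum value of a flow with time horizon $T$.

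For a set of times $F$, we write $I(F)$ for the increase of $I$ during $F$, and likewise for $O$ and $R_w$. If $F_w\subseteq[0,T)$ for $w\in V$ are finite unions of intervals with $F_t=[0,T)$, then the value of every flow equals
$$\sum_{e=(v,w)}\big(O_e(F_w)-I_e(F_v)\big)+\sum_{w\ne t}R_w(F_w).\tag{5}$$

The functions $h(\pm1,\cdot)$, $G$, and $H$ are piecewise linear and computable in polynomial time. Indeed, $G$ and $H$ are lower envelopes of polynomially many segments and rays. Given a rational $T>0$, we may thus choose a unit of time, of polynomial encoding length, in which $T$ and all their breakpoints are integers.

The intervals $[j-1,j)$ for $j=1,\dots,T$ are called *periods*. A *cut* is a family $(F_w)$ as above in which every $F_w$ is a union of periods. Let
$$\operatorname{cap}_e(F_v,F_w):=\max\{O(F_w)-I(F_v)\mid (I,O)\text{ admissible for }e\}.$$
The next lemma is a consequence of the correspondence between potentials and flows in dual planar graphs; see [14]. The exponentially large network in its proof is used only for analysis.

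**Lemma 2.1.** *The value $p(T)$ is the minimum, over all cuts, of*
$$\sum_{e=(v,w)}\operatorname{cap}_e(F_v,F_w)+\sum_{w\ne t:\,F_w\ne\emptyset}\mu(w).$$

*Proof.* By (5), each cut gives an upper bound. We construct a flow and a cut for which equality holds.

First, if (2)–(4) hold at integer times, they also hold for the linear interpolation of $(I,O)$. To see this, apply them to $\lfloor a+\zeta\rfloor$ and $\lfloor b+\zeta\rfloor$ and average over $\zeta\in[0,1)$. The difference of these integers is $\lfloor b-a\rfloor$ or $\lceil b-a\rceil$, with mean $b-a$, and all right-hand sides are linear between consecutive integers.

For each road, mark the integer points on both sides of its rectangle. For each of them, also mark a bottom point attaining the minimum in $G$ or $H$. Draw all segments between marked points, obtaining a plane graph. Consider the labelings $M$ of its vertices that have the prescribed bottom values and satisfy (1) along each edge, in both directions. Since $h$ is additive along segments, their side values satisfy (2)–(4) at integer times. Conversely, the extension of any admissible pair gives such a labeling.

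Now create a node for each bounded face. Across each edge $yz$ put an arc, directed from its left to its right, whose flow $M(z)-M(y)$ has bounds $-h(y-z)$ and $h(z-y)$. Fix the flow across bottom edges at the prescribed values. Labelings then correspond to flows that are conserved at the face nodes. In period $j$, attach the arcs across the left and right sides to node copies $(v,j)$ and $(w,j)$, respectively. Attach the arcs across the top and bottom to a common node $\omega$.

For each $w\ne t$, add a node $w^\circ$, an arc $(\omega,w^\circ)$ of capacity $\mu(w)$, and uncapacitated arcs from $w^\circ$ to all $(w,j)$. Finally, add uncapacitated *exit arcs* from all $(t,j)$ to $\omega$. Circulations exist, since $I=O=0$ is admissible. By interpolation, each circulation gives a flow in $N$ whose value is the total on the exit arcs.

Choose a circulation maximizing this total. Let $Z$ be the set of nodes from which some $(t,j)$ can be reached in the residual network with $\omega$ deleted. By optimality, the only residual arcs entering $Z$ are reversed exit arcs. Let $F_w$ consist of the periods $j$ with $(w,j)\in Z$.

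For a road $e=(v,w)$, the quantity $O_e(F_w)-I_e(F_v)$ is the net flow into $Z$ over the arcs of that road. None of these arcs can contribute more, so it equals $\operatorname{cap}_e(F_v,F_w)$. If $w\ne t$ and $F_w\ne\emptyset$, then $w^\circ\in Z$. Hence $(\omega,w^\circ)$ is saturated and $w^\circ$ sends nothing out of $Z$, which means $R_w(F_w)=\mu(w)$. Equality follows from (5). $\square$

A *classical* instance has arcs with capacities $u_e$ and constant transit times $\tau_e$ in place of roads. For $\alpha\in[0,T]^V$ define
$$\operatorname{val}(\alpha):=\sum_{e=(v,w)}u_e(\alpha_w-\alpha_v-\tau_e)_++\sum_{w\neq t:\,\alpha_w>0}\mu(w).$$

**Theorem 2.2 (Baumann and Skutella [2]).** *The pattern of a classical single-sink instance is $T\mapsto\min\{\operatorname{val}(\alpha)\mid\alpha\in[0,T]^V,\ \alpha_t=T\}$. Each value can be computed in strongly polynomial time. The pattern, and an earliest arrival flow with piecewise constant rates, can be computed in time strongly polynomial in the input size plus the number of breakpoints of the pattern.*

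The formula is [2, Lemma 2.2] combined with the Ford–Fulkerson duality for cuts over time [28, Section 3]. Evaluating it takes one submodular function minimization [13]. The last assertion is [2, Theorems 3.5 and 4.4].

## 3. Computing the pattern for an uncongested start

### 3.1. The structure of minimum cuts

The sets $F_w$ in Lemma 2.1 may consist of exponentially many intervals. We show that, without initial congestion, each can be replaced by one initial interval of the same total length. This is a counterpart of the fact that storage is unnecessary in classical single-commodity flows over time [9].

For a road $e$ let
$$k_e(a,b):=\min\{G(b),\ m+h(1,b-a)\}.$$
Every admissible pair satisfies $O(b)-I(a)\le k_e(a,b)$.

**Lemma 3.1.** *If $e=(v,w)$ is uncongested, then $\operatorname{cap}_e(F_v,F_w)\ge k_e(|F_v|,|F_w|)$.*

The idea is to halt all traffic on the road outside $F_w$. During $F_w$ we leave the exit open, and we admit as much as possible except during $F_v$.

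*Proof.* Put $a:=|F_v|$, $b:=|F_w|$, and $\lambda(\theta):=|F_w\cap[0,\theta]|$. Define $I'$ on $[0,b]$ by
$$I'(\lambda(\theta)):=u\,|(F_w\setminus F_v)\cap[0,\theta]|.$$
Then $I'$ is nondecreasing and $u$-Lipschitz, and $I'(s)\ge u(s-a)_+=h(0,s-a)$.

The bottom values and the left side values $I'$ together satisfy (1). The only inequality left to check is
$$I'(s)+\int_0^x\rho^0\le us+\rho^cx\le h(-x,s),$$
which holds because $\rho^0\le\rho^c$ and $(\rho^c,u)\in D$. Their extension therefore yields an admissible pair $(I',O')$ on $[0,b]$. By subadditivity,
$$O'(b)=\min\Big\{G(b),\ m+\min_s\big(I'(s)+h(1,b-s)\big)\Big\}\ge k_e(a,b).$$

The pair $(I,O):=(I'\circ\lambda,O'\circ\lambda)$ is admissible on $[0,T]$. This follows from $\lambda(\theta')-\lambda(\theta)\le(\theta'-\theta)_+$ and the monotonicity properties of $h$. It satisfies $I(F_v)=0$ and $O(F_w)=O'(b)$. $\square$

**Corollary 3.2.** *Define*
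$$p^*(T):=\min_{\alpha\in[0,T]^V,\ \alpha_t=T}\ \sum_{e=(v,w)}k_e(\alpha_v,\alpha_w)+\sum_{w\ne t:\,\alpha_w>0}\mu(w).$$
*Then $p\le p^*$, with equality if all roads are uncongested.*

*Proof.* The inequality is (5) with $F_w=[0,\alpha_w)$. For rational $T$, equality follows from Lemmas 2.1 and 3.1 with $\alpha_w:=|F_w|$. It extends to all $T$ because $p$ is nondecreasing and $p^*$ is continuous. $\square$

**Example.** *A road is called triangular if $D$ has the vertices $(0,0)$, $(u\tau,u)$, and $(J,0)$, where $J=u(\tau+\sigma)$. Free traffic crosses it in time $\tau$, and a backward wave crosses it in time $\sigma$. Consider a path $s,y,t$ of two such roads, without supplies. The first has $u=1$, $\tau=3$, and critical initial density. The second has $u=2$ and $\tau=\sigma=1$, and it is completely jammed with load $4$.*

*Then $p^*(3)=6$. However, nothing can enter the second road before time $1$, and whatever enters after time $2$ arrives too late. Hence $p(3)=5$, which is certified by $F_y=[1,2)$. Congestion has detached this set from time zero.*

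### 3.2. Reducing roads to classical arcs

**Lemma 3.3.** *For every instance, congested or not, one can construct in strongly polynomial time a classical instance $N^*$ with pattern $p^*$.*

*Proof.* We replace each road $e=(v,w)$ by a classical subnetwork whose interior nodes may have supplies. By Theorem 2.2, it suffices to achieve the following property.

> $(\ast)$ For $\alpha_v=a$ and $\alpha_w=b$, the minimum contribution of the subnetwork's arcs and interior nodes to $\operatorname{val}$ is $k_e(a,b)$.

Assume first that $\rho^0$ is constant, and thus equal to $m$. Let $\ell(q)$ be the smallest density with flow rate $q\in[0,u]$. The function $\ell$ is convex, increasing, and piecewise linear. Let $q^0$ be the largest $q$ with $\ell(q)\le m$.

Divide $[0,u]$ at $q^0$ and at the breakpoints of $\ell$. A piece of length $u_i$ on which $\ell$ has slope $\tau_i$ defines a *lane*, that is, a classical arc with capacity $u_i$ and transit time $\tau_i$. This splitting resembles the bow graphs of [16]. Lanes below $q^0$ are *fast* and the others are *slow*. Let $g_f(d)$ and $g_s(d)$ be the sums of $u_i(d-\tau_i)_+$ over the fast and the slow lanes. Then
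$$h(1,d)=\max_q\,(qd-\ell(q))=g_f(d)+g_s(d).$$
By the minimax theorem, for $b\ge0$,
$$G(b)=\min_{y\in[0,1]}\max_q\big(qb-y(\ell(q)-m)\big)=\max_q\big(qb-(\ell(q)-m)_+\big)=q^0b+g_s(b).$$

Introduce a node $z$ with supply $m$. The fast lanes lead from $v$ to $z$, and an arc with capacity $q^0$ and transit time zero leads from $z$ to $w$. The slow lanes lead from $v$ to $w$.

The slow lanes contribute $g_s(b-a)$. The rest contributes $q^0b$ if $\alpha_z=0$. If $\alpha_z>0$, it contributes
$$m+g_f(\alpha_z-a)+q^0(b-\alpha_z)_+\ \ge\ m+g_f(b-a),$$
with equality for $\alpha_z=b$. The minimum contribution is therefore
$$g_s(b-a)+\min\{q^0b,\ m+g_f(b-a)\}.$$
If $g_s(b)=0$, this is $k_e(a,b)$. Otherwise slow lanes exist, so $m=\ell(q^0)$, and $b$ exceeds the transit time of every fast lane. Hence $q^0b=m+g_f(b)\ge m+g_f(b-a)$. In this case both the contribution and $k_e(a,b)$ equal $m+h(1,b-a)$.

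For general $\rho^0$, divide the road into sections $e_1,\dots,e_n$ of constant initial density, renormalize each to unit length, and connect their subnetworks in series. It remains to check that
$$k_e(a,b)=\min\Big\{\sum_jk_{e_j}(\alpha_{j-1},\alpha_j)\ \Big|\ \alpha_0=a,\ \alpha_n=b,\ \alpha_j\in[0,T]\Big\}.$$
By definition, $k_e(a,b)$ is the minimum of $h((1,b)-y)$ plus the initial load downstream of $y$, where $y$ ranges over the bottom points and $(0,a)$. The same description applies to each section.

For "$\le$", concatenate the optimal segments of the sections, beginning with the last one that starts on the bottom, or with the first section if there is none. Then use subadditivity and discard the earlier, nonnegative terms. For "$\ge$", read the times $\alpha_j$ off an optimal segment from $y$ to $(1,b)$. At the division points not downstream of $y$, put $\alpha_j=0$ and use $k_{e_j}(\cdot,0)=0$. $\square$

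Corollary 3.2, Lemma 3.3, and Theorem 2.2 together give the main result of this section.

**Theorem 3.4.** *If all roads are uncongested, $p(T)$ can be computed in strongly polynomial time. The whole pattern can be computed in time strongly polynomial in the input size plus its number of breakpoints.*

In two settings we can also recover a flow. We say that *junctions have unlimited storage* if the releases $R_w$ must be at most $\mu(w)$ but need not be monotone.

**Theorem 3.5.** *Suppose that all roads start empty, or that junctions have unlimited storage. Then the pattern is $p^*$. A flow attaining it at all times can be computed in time polynomial in the input size plus the number of breakpoints of $p^*$.*

*Proof.* The upper bound in Corollary 3.2 does not use monotonicity of $R_w$. It thus suffices to convert an earliest arrival flow of $N^*$ into a flow of $N$ that delivers at least as much at all times.

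An empty road is represented by parallel lanes. Let $\Phi_i$ be the cumulative inflow of lane $i$, set to zero for negative times, and put $M(x,\theta):=\sum_i\Phi_i(\theta-\tau_ix)$. Its flow rate and density have the form $q=\sum_i f_i$ and $\rho=\sum_i\tau_if_i$ with $0\le f_i\le u_i$. Therefore $\ell(q)\le\rho\le\ell(u)$, and so $(\rho,q)\in D$. Hence the total inflow and outflow of the lanes form an admissible pair.

Now suppose that junctions have storage. Let $I^*$ and $O^*$ be the cumulative inflow and outflow of the subnetwork replacing $e$. On a classical arc, the outflow until $b$ exceeds the inflow until $a$ by at most $u(b-a-\tau)_+$. Summing these bounds and using $(\ast)$ gives $O^*(b)-I^*(a)\le k_e(a,b)$ for all $a,b$.

Form the extension of the bottom values and the left side values $I^*$. It keeps the bottom values, so its sides give an admissible pair $(I,O)$. We have $I\le I^*$ and
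$$O(b)=\min\Big\{G(b),\ m+\inf_a\big(I^*(a)+h(1,b-a)\big)\Big\}\ge O^*(b).$$
Thus no release increases and the arrivals do not decrease. Both $I$ and $O$ are lower envelopes of polynomially many segments and rays. $\square$

## 4. Turning congestion into computation

The problem EXTRA SUPPLY takes an instance, a deadline $T$, a node $y$, and an amount $\delta>0$. It asks whether adding $\delta$ to the supply of $y$ increases $p(T)$. Two evaluations of a pattern decide it.

**Theorem 4.1.** *Fix rational numbers $\kappa\ge1$ and $0<\eta\le1$.* EXTRA SUPPLY *is PSPACE-hard, even if the network is acyclic, every road is triangular with $\sigma=\kappa\tau$, two roads start at $1+\eta$ times their critical density, and all other roads start at their critical density.*

All roads in this section are triangular with $\sigma=\kappa\tau$. We call $\tau$ the *length* of the road and put $L:=\tau+\sigma$, so that $J=uL$. A road is *critical* if $\rho^0\equiv u\tau$.

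We shall assign a set of times $F_w$ to every node and construct a flow that maximizes each term of (5). The set $F_w$ can be read as the times at which one more vehicle at $w$ would raise the number saved.

### 4.1. Time windows on a single road

Here $h(x,\theta)=\max\{0,\ u(\theta-\tau x),\ -Jx\}$. For a constant initial density $m\in[u\tau,J]$, and given (2), conditions (3) and (4) become
$$O(\theta+\tau)\le m+I(\theta),\qquad I(\theta+\sigma)\le J-m+O(\theta)\qquad(\theta\ge0),\tag{6}$$
$$I(\theta)\le (J-m)\,\theta/\sigma\qquad(0\le\theta\le\sigma).\tag{7}$$
For critical roads, (7) follows from (2). We construct pairs on $[0,\infty)$ and then restrict them to $[0,T]$.

Let $F$ be a finite union of half-open intervals. Its maximal intervals $[\beta,\gamma)$ are its *windows*. The intervals between consecutive windows, and the interval from time zero to the first window, are its *gaps*. The *erosion* and *dilation* of $F$ are
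$$F^{-\tau}:=\bigcup\,[\beta+\sigma,\gamma-\tau),\qquad F^{+\tau}:=\bigcup\,[\beta-\sigma,\gamma+\tau),$$
where the unions range over the windows. Windows of length at most $L$ disappear under erosion. Applying (6) to long windows and (2) to short ones gives, for $F\subseteq[0,T)$,
$$O(F)-I(F^{-\tau})\le\sum_{\text{windows}}u\min\{L,\gamma-\beta\}.\tag{8}$$

The next lemma shows that this bound can be attained even when one end of the road is prescribed.

**Lemma 4.2.** *Consider a critical road and a set $F$ as above.*

*(a) Let $I$ satisfy (2), and let $I(\beta+\sigma)-I(\gamma+\sigma)\ge J$ for every gap $[\gamma,\beta)$. Then some admissible pair $(I,O)$ attains equality in (8).*

*(b) Let $O$ satisfy (2), and let $O(\gamma)-O(\beta)\ge J$ for every window $[\beta,\gamma)$. Then some admissible pair $(I,O)$ attains equality in (8).*

*Proof.* Extend $I$ to negative times with slope $u$. Put $B(\theta):=I(\theta+\sigma)-u\sigma$ and $\bar B(\theta):=J+B(\theta-L)$. Then $B\le\bar B$, and (6) reads $B\le O\le\bar B$ on $[0,\infty)$. A window of length at least $L$ attains its bound if
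$$O(\beta)=B(\beta)\quad\text{and}\quad O(\gamma)=\bar B(\gamma).\tag{9}$$

(a) We release as little as possible outside the windows and as much as possible inside them. Before the first window let $O:=\max\{0,B\}$. In a window $[\beta,\gamma)$ let
$$O(\theta):=\min\{B(\beta)+u(\theta-\beta),\ \bar B(\theta)\}.$$
From $\gamma$ until the next window, let $O(\theta):=\max\{O(\gamma),B(\theta)\}$.

For each gap $[\gamma,\beta)$ we have $B(\beta)\ge B(\gamma)+J\ge\bar B(\gamma)\ge O(\gamma)$, so the pieces fit together continuously. Hence $O$ satisfies (2) and lies between $B$ and $\bar B$. Recall that $B$ is $u$-Lipschitz. At the end of a window of length at least $L$, the minimum therefore equals $\bar B(\gamma)$, which gives (9). For a shorter window it equals $B(\beta)+u(\gamma-\beta)$, which also attains the bound.

(b) Define $I$ by prescribing, for $\theta\ge-\sigma$,
$$B(\theta):=\max\Big\{-u\sigma,\ \ O(\theta+L)-J,\ \ \max_\beta\big(O(\beta)-u(\beta-\theta)_+\big)\Big\},$$
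where $\beta$ ranges over the left endpoints of windows. This function is nondecreasing and $u$-Lipschitz with $B(-\sigma)=-u\sigma$, so $I$ satisfies (2). For $\theta\ge0$ each term is at most $O(\theta)$, and the second term ensures $O\le\bar B$. The third term gives $B(\beta)=O(\beta)$.

It remains to show $B(\gamma-L)\le O(\gamma)-J$ for each window $[\beta,\gamma)$. The first term, and the terms of this and earlier windows, are at most $O(\beta)\le O(\gamma)-J$. A later window starting at $\beta'$ contributes $O(\beta')-u(\beta'-\gamma)-J\le O(\gamma)-J$. This proves (9). $\square$

For a critical road, the *free outflow* $O=\bar B$ is admissible for every inflow satisfying (2). If such a road leads from $v$ to $t$ and has length $\tau\le T$, then (6) yields
$$O(T)-I(F_v)\le u\tau+u\,\big|[0,T-\tau)\setminus F_v\big|.\tag{10}$$
Equality holds if the outflow is free and the inflow rate is $u$ on $[0,T-\tau)\setminus F_v$ and zero on $F_v\setminus[0,T-\tau)$.

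### 4.2. Building gates from roads

Fix a deadline $T\ge5$ and put $\varepsilon:=\eta/(2\kappa T)$. Starting from the sink, we add gates one at a time. Gate number $g$ has rate $r:=(\varepsilon/10)^g$ and a new *output node* $y$ with a set $F_y\subseteq[0,T-1)$. Its *inputs* are output nodes of earlier gates. Unless stated otherwise, its roads are critical and have capacity $u:=(1+\varepsilon)r$. There are no supplies.

A *feeder* is a critical road of length $T$ and capacity $r$ from a new node $s$, with $F_s:=\emptyset$, to $y$. It can deliver at rate $r$ throughout $[0,T]$ without any inflow. There are three types of gates.

- **Seed.** The parameters are a length $\tau$ and a time $\gamma$ with $L<\gamma\le T-1$. Add a feeder, a new node $x$, and a road $(y,x)$ of length $\tau$ with initial density $(1+\eta)u\tau$. Add a road $(x,t)$ of length $T-\gamma$ and a road $(y,t)$ of length $T$. Set $F_x:=[0,\gamma)$ and $F_y:=F_x^{-\tau}$.

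- **Dilation.** There is one input $x$. Add a road $(x,y)$ of length $\tau$, and a road $(y,t)$ of length $1$ and capacity $r$. Set $F_y:=F_x^{+\tau}$. We require that the windows of $F_x$ have length at least $2$ and that their dilations neither overlap nor touch.

- **Erosion.** There are one or two inputs $x_k$. Add a feeder and roads $(y,x_k)$ of a common length $\tau$. Set $F_y:=\bigcup_kF_{x_k}^{-\tau}$. We require that every gap of $\bigcup_kF_{x_k}$ has length at least $4L$, and that each window of this union contains at most one window of each $F_{x_k}$.

The network stays acyclic. Indeed, a new gate either receives no road from earlier nodes or sends roads only to $t$.

**Lemma 4.3.** *Let $y^*$ be the output node of the last gate, let $r^*$ be its rate, and put $\delta:=\varepsilon r^*/2$. Assume that $F_{y^*}$ is empty or has total length at least $1$. Then giving $y^*$ the supply $\delta$ increases $p(T)$ if and only if $F_{y^*}\ne\emptyset$.*

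*Proof.* We bound the term of each road in (5). For feeders we use $O(F_y)\le r|F_y|$, and for roads into $t$ we use (10). Every other road $(v,w)$ has $F_v\supseteq F_w^{-\tau}$, so (8) applies with $F=F_w$. Let $C$ be the sum of these bounds. Then $p(T)\le C$ without the extra supply, and also with it if $F_{y^*}=\emptyset$.

We construct a flow attaining every one of these bounds. If the extra supply is present and $F_{y^*}\ne\emptyset$, the flow also releases $\delta$ uniformly during $F_{y^*}$. By (5), its value is $C+\delta$ in that case and $C$ otherwise, which proves the lemma.

We process the gates from last to first. When we reach a gate of rate $r$, the later gates and the extra supply have already fixed a net inflow rate $\xi(\theta)$ at its output node $y$. Each later gate attaches at most two roads to $y$, each with capacity at most twice that gate's rate. Hence
$$|\xi|\le\delta+4r\sum_{j\ge1}(\varepsilon/10)^j\le\varepsilon r.$$
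We must choose flows on the roads of this gate that attain their bounds and conserve flow at its own nodes. Feeders always deliver at rate $r$, and roads into $t$ always have free outflow.

*Erosion.* We have to distribute the rate $r+\xi\in[(1-\varepsilon)r,u]$. At a time in $F_y$, send all of it into the first road $(y,x_k)$ for which this time lies in $F_{x_k}^{-\tau}$. At all other times split it equally, so that each road receives rate at least $u/3$.

Every gap of $F_{x_k}$ contains a gap of the union. The last $3L$ time units of the latter start at least $\sigma$ after the former begins, and they supply at least $uL=J$. Thus Lemma 4.2(a) applies. Since the road receives nothing during $F_y\setminus F_{x_k}^{-\tau}$, its bound is attained.

*Dilation.* Let the outflow rate of $(x,y)$ be $(1-\varepsilon)r$ during $F_y$ and $r-\xi$ otherwise. Then the inflow rate of $(y,t)$ lies in $[0,r]$ during $F_y$ and equals $r$ otherwise. This gives equality in (10). In each window of $F_y$, the road $(x,y)$ delivers at least
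$$(1-\varepsilon)r(L+2)\ge(1+\varepsilon)rL=J,$$
because $\varepsilon(L+1)\le\varepsilon T\le1$. Now apply Lemma 4.2(b), noting that $F_x=F_y^{-\tau}$.

*Seed.* On the congested road $(y,x)$, put
$$q:=(J-m)/\sigma=(1-\eta/\kappa)u\le(1-\varepsilon)r.$$
Let its inflow rate be $q$ during $[0,\sigma)$, then $r+\xi$ during $F_y=[\sigma,\gamma-\tau)$, and zero afterwards. Send the remainder of $r+\xi$ into $(y,t)$. That road receives nothing during $F_y$, so it attains (10).

The outflow of $(y,x)$ is
$$O(\theta):=\min\{u\theta,\ m+I((\theta-\tau)_+)\}.$$
Conditions (2) and (7) and the first inequality in (6) are immediate. The second inequality follows from $I(\theta+\sigma)\le J-m+u\theta$ and $I(\theta+\sigma)\le J+I((\theta-\tau)_+)$. Moreover,
$$m+I(\gamma-\tau)=J+I(F_y)\le u\gamma,$$
so $O(\gamma)=J+I(F_y)$, which is equality in (8). Passing this outflow into $(x,t)$ attains (10) there. $\square$

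### 4.3. Evaluating a quantified formula

*Proof of Theorem 4.1.* We reduce from the PSPACE-complete problem of deciding a closed quantified Boolean formula in prenex conjunctive normal form [29]. Let its variables be $x_1,\dots,x_n$, in order of quantification. Put
$$K:=\lceil200\kappa\rceil,\qquad a_i:=K^{n+2-i}\quad(0\le i\le n+1),\qquad T:=3a_0 .$$
Let $W(c,\varrho):=[c-\kappa\varrho,\ c+\varrho)$ be the window with *center* $c$ and *radius* $\varrho$. Dilation and erosion by $\tau$ keep the center and change the radius by $\pm\tau$. A window with $\varrho\le\tau$ disappears under erosion.

For $0\le i\le n$, a set $S\subseteq\{0,1\}^i$, and an *offset* $s\in K\mathbb Z$ with $|s|\le3a_{i+1}$, define the *signal of level $i$*
$$\langle S,s\rangle:=\bigcup_{x\in S}W\Big(a_0+\sum_{j=1}^ix_ja_j+s,\ 1\Big).$$
A signal is *produced* if it is the set $F_y$ of an output node. We use two operations on produced signals, each requiring at most four gates.

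**Union.** *From two signals we can produce their union.* Dilate both by $1$ and feed the results into an erosion gate of length $1$. All centers are positive multiples of $K$, so the requirements of these gates hold.

**Mixing.** *From signals $\langle S,s\rangle$ and $\langle S',s'\rangle$ of the same level $i$, we can produce $\langle S\cap S',s''\rangle$ for every offset $s''$ with $s<s''<s'$.*

Write $a:=a_{i+1}$, $\Lambda:=15a$, $d:=s''-s$, and $d':=s'-s''$, so that $K\le d,d'\le6a$. Dilate the first signal by $\Lambda-d/\kappa$ and the second by $\Lambda-d'$. Feed the results into an erosion gate of length $1$. For $x\in\{0,1\}^i$ put $c:=a_0+\sum_jx_ja_j+s''$. The output is the union of the intervals
$$W(c-d,\ \Lambda-d/\kappa)\quad(x\in S)\qquad\text{and}\qquad W(c+d',\ \Lambda-d')\quad(x\in S').$$
Both intervals contain $c$ and lie in $W(c,\Lambda)$. The first shares its left endpoint and the second its right endpoint. If both are present, they therefore merge into $W(c,\Lambda)$. If only one is present, it has radius at most $\Lambda-1$. A final erosion gate of length $\Lambda-1$ leaves exactly $\langle S\cap S',s''\rangle$.

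To check the requirements, note that all windows belonging to $x$ lie in $W(c,\Lambda+1)\subseteq[0,T-1)$. Centers for different $x$ differ by at least $a_i=Ka$. These enclosing intervals are thus separated from each other, and from time zero, by at least $120\kappa a\ge4(1+\kappa)\Lambda$.

**Clocks.** Let $C_i:=\{0,1\}^i$. The *clocks* of level $i$ are the two signals $\langle C_i,\pm3a_{i+1}\rangle$. Those of level $0$ are the single windows $W(c,1)$ with $c=a_0\pm3a_1$. Each is produced by a seed with $\tau=c/\kappa-1$ and $\gamma=c+c/\kappa$. No other seeds are used.

For $i<n$ and $s=\pm3a_{i+2}$ we have
$$\langle C_{i+1},s\rangle=\langle C_i,s\rangle\cup\langle C_i,a_{i+1}+s\rangle.$$
Both signals on the right are obtained by mixing the clocks of level $i$. Hence all clocks can be produced. Mixing a signal with the appropriate clock now *shifts* it between any two offsets in $[-2a_{i+1},2a_{i+1}]$.

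**The formula.** Call $S$ *available* if $\langle S,0\rangle$ has been produced. Each $C_i$ is made available by mixing its clocks. Each of the following operations on available sets takes a constant number of gates.

1. *Union* of two sets of the same level is immediate.
2. For *intersection*, shift the two signals to offsets $-a_{i+1}$ and $a_{i+1}$, and mix them to offset $0$.
3. The *extension* $S\times\{b\}$, for $b\in\{0,1\}$, needs at most a shift, since $\langle S\times\{b\},0\rangle=\langle S,ba_{i+1}\rangle$.
4. For the *restriction* $S_b:=\{x\mid(x,b)\in S\}$ of $S\subseteq C_{i+1}$, intersect $S$ with $C_i\times\{b\}$. This produces $\langle S_b,ba_{i+1}\rangle$, which we shift to offset $0$.

Extensions and unions give, for each literal, the set of assignments in $C_n$ that satisfy it. Unions and intersections then give the set of assignments satisfying all clauses. We eliminate the variables from $x_n$ down to $x_1$, replacing $S$ by $S_0\cup S_1$ for an existential quantifier and by $S_0\cap S_1$ for a universal one.

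The last gate has the set $W(a_0,1)$ if the formula is true, and the empty set otherwise. There are polynomially many gates, so all lengths and capacities have polynomial encoding length. Lemma 4.3 completes the reduction. $\square$

## 5. Evaluating the pattern in polynomial space

We return to general diagrams and initial densities, with the unit of time chosen as in Lemma 2.1. A road may take exponentially many periods to traverse, so a search over cuts appears to need exponential memory. We show that a constant number of time stamps per road is enough.

Fix a cut and a road $e=(v,w)$. For a point $z$ on a side of the rectangle, let $P(z)$ denote the value of $I$ or $O$ there. Conditions (2)–(4) can be written as
$$P(z)-P(y)\le d(y,z),\qquad 0\le P(z)\le U(z).$$
Here $U$ is $H$ on the left side and $G$ on the right side. If $\Delta$ is the time of $z$ minus the time of $y$, then
$$d(y,z)=\begin{cases}u\Delta_+&\text{if }y,z\text{ are on the same side (a vertical pair)},\\ h(1,\Delta)+m&\text{if }y\text{ is left and }z\text{ is right (a forward pair)},\\ h(-1,\Delta)-m&\text{if }y\text{ is right and }z\text{ is left (a backward pair)}.\end{cases}$$
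Both $d$ and $U$ are nonnegative, and $U$ vanishes at time zero. By subadditivity, $d$ satisfies the triangle inequality and $U(z)\le U(y)+d(y,z)$.

Each window $[\beta,\gamma)$ of $F_w$ defines a *negative* point $(1,\beta)$ and a *positive* point $(1,\gamma)$. Each window $[\beta,\gamma)$ of $F_v$ defines a positive point $(0,\beta)$ and a negative point $(0,\gamma)$. Signs alternate along each side, and $O(F_w)-I(F_v)$ is the signed sum of $P$ over these points.

A *matching* is a set of disjoint pairs $(y,z)$ with $y$ negative and $z$ positive. Its *cost* is the sum of $d(y,z)$ over its pairs, plus the sum of $U(z)$ over the unmatched positive points. A pair *spans* the periods between the times of its two points.

**Lemma 5.1.** *The minimum cost of a matching is $\operatorname{cap}_e(F_v,F_w)$. In some optimal matching, each period is spanned by at most seven pairs.*

*Proof.* Maximize the signed sum subject only to $P(z)-P(y)\le d(y,z)$, $P(z)\le U(z)$, and $P(y)\ge0$, for negative $y$ and positive $z$. Any solution can be replaced by
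$$z\mapsto\min\Big\{U(z),\ \min_{y\text{ negative}}\big(P(y)+d(y,z)\big)\Big\},$$
which is an admissible pair with at least the same signed sum. The maximum is therefore $\operatorname{cap}_e(F_v,F_w)$. Linear programming duality and the integrality of bipartite matching give the first claim.

Call a signed point *special* if it is not in a vertical pair. Choose an optimal matching with the fewest special points and, subject to this, with the least total duration of vertical pairs.

*Vertical pairs.* Suppose that a special point lies between the two points of a vertical pair. Exchange its role with that of the endpoint of the same sign. The cost does not increase, by the triangle inequalities for $d$ and $U$ and the additivity of $d$ along the vertical pair. The vertical pair becomes shorter, a contradiction.

Thus vertical pairs stay within maximal runs of consecutive nonspecial points. These runs have even length, so the special points alternate in sign on each side.

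For each type of pair, $d$ is a convex function of $\Delta$. We may therefore rematch each run in chronological order, and do the same among the forward pairs and among the backward pairs. This preserves optimality and the set of special points. Vertical pairs now join neighboring points, so at most two of them span any period.

*Unmatched points.* An unmatched negative point must be the first special point on its side. Otherwise we could match it at cost zero to the preceding special point, which is positive, and leave any former partner of that point unmatched. This would reduce the number of special points without increasing the cost. Hence at most two negative points, and equally many positive points, are unmatched.

*Forward and backward pairs.* Suppose that a forward pair from $(0,a)$ to $(1,b)$ and a backward pair from $(1,b')$ to $(0,a')$ span a common period. Since $(0,0)$, $(\rho^c,0)$, and $(\rho^c,u)$ lie in $D$,
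$$h(1,\Delta)\ge u\Delta_+-\rho^c\qquad\text{and}\qquad h(-1,\Delta)\ge u\Delta_++\rho^c.$$
The two pairs thus cost at least $uE$, where $E:=(b-a)_++(a'-b')_+$. For a time $\theta$ in the common period,
$$a'-a=(a'-\theta)+(\theta-a)\le E,\qquad b-b'=(b-\theta)+(\theta-b')\le E.$$
Also $(a'-a)+(b-b')\le E$. Consequently, two vertical pairs on the same four points would cost
$$u(a'-a)_++u(b-b')_+\le uE.$$
This contradicts the minimality of the number of special points.

The nonvertical pairs spanning a given period are therefore all forward or all backward. Since they are matched chronologically, their earlier points all have the same sign. Now add the signs of all points up to the start of the period. The total is $-1$, $0$, or $1$. Pairs that do not span the period contribute zero. The spanning vertical pairs contribute at most two in absolute value, and so do the unmatched points. Hence at most five nonvertical pairs span the period. $\square$

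**Theorem 5.2.** *For concave piecewise linear diagrams and arbitrary piecewise constant initial densities, $p(T)$ can be computed exactly in polynomial space.*

*Proof.* Enumerate the sets $X\subseteq V\setminus\{t\}$ of nodes that are allowed to have $F_w\ne\emptyset$, and charge $\sum_{w\in X}\mu(w)$. By Lemmas 2.1 and 5.1, it remains to minimize the total matching cost over all cuts respecting $X$ and all matchings with at most seven pairs spanning each period on each road.

The *state* of a period records which sets $F_w$ contain it and lists, for each road, the pairs spanning it. A state has polynomial encoding length. We add empty states before the first period and after the last.

The states on both sides of time $j$ determine the signed points at time $j$. They are *compatible* if the following holds for every road. Their lists agree on the pairs that span both periods. Moreover, the pairs starting or ending at time $j$ use only signed points present at that time, with the correct signs and each at most once.

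The cost of the transition consists of the costs of the pairs starting at time $j$ and the cheapest treatment of the remaining points at time $j$. These points are either left unmatched or matched to each other. Compatibility and cost can be determined in polynomial time.

Sequences of compatible states describe exactly the cuts and matchings in question, with the remaining points treated optimally. We thus need a shortest path through $T+2$ layers of states. As in Savitch's theorem [24], we enumerate the state of the middle layer and recurse on both halves, reusing space. The recursion depth is $O(\log T)$, which is polynomial in the input size. All costs are sums of values, at integers, of polynomially many rational linear functions. They therefore have a common denominator of polynomial length, and all intermediate sums fit in polynomial space. $\square$

Together with Theorem 4.1, this settles the complexity of the problem.

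**Corollary 5.3.** EXTRA SUPPLY *is PSPACE-complete in the model of Section 2. It is solvable in strongly polynomial time if all roads are initially uncongested.*
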